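\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Value of a Very Noisy Relay in the Gaussian Multiple-Access Relay Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much secrecy a trusted relay gains by listening when its observation is very noisy. The model is the Gaussian multiple-access relay wiretap channel of Dai and Ma, with unit gains, total transmitter power $P$, and independent noises of variances $N_r$ at the relay, $N_1$ at the legitimate receiver and $N_2>N_1$ at the wiretapper. We let $N_r\to\infty$. First, for $N_2<N_1+P$, we prove that the secrecy sum capacity exceeds that with a deaf relay by $\kappa N_r^{-1/2}+o(N_r^{-1/2})$, and we identify $\kappa>0$ as a supremum over pairs of matrices. This gain is far larger than the capacity of the link to the relay, and it occurs where the known noisy network coding rate gives no gain at all. Second, for $N_2>N_1+P$ and $P\ge1.62N_1$, we prove that the gain has order $N_r^{-1}$. Finally, the largest secrecy rate of a transmitter with power at least $1.62N_1$ gains order $N_r^{-1/2}$ on both sides of this threshold.
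\end{abstract}

\section{Introduction}

Wyner \cite{Wy} showed that channel noise can keep a message secret, and Leung-Yan-Cheong and Hellman \cite{LH} found the secrecy capacity of the Gaussian wiretap channel. Three later lines of work bear on our question.
\begin{itemize}
\item For independent transmitters, Tekin and Yener \cite{TY} found the secrecy sum capacity of the degraded Gaussian multiple-access wiretap channel (MAC-WT). Tang et al.\ \cite{TLSP} gave inner and outer bounds for a wiretap channel with a helper that observes nothing.
\item For the relay-eavesdropper channel, Lai and El Gamal \cite{LG} introduced noise forwarding (NF), in which the relay acts as if deaf and sends dummy codewords. Xu et al.\ \cite{XDDL} and Yassaee et al.\ \cite{YAG} let the relay use noisy network coding. In the model below, the Gaussian rate of \cite{XDDL} equals the deaf-helper rate whenever $N_2\le N_1+P$; see \cite[Remark 4]{XDDL}.
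\item For weak cooperation without secrecy, Tandon and Ulukus \cite{TU} obtained outer bounds that tend to the non-cooperative region as the cooperation links become noisy. Noorzad et al.\ \cite[Proposition 7]{NEL} obtained an achievable gain of square-root order from a facilitator that knows both messages and has noiseless links of small rate to the encoders.
\end{itemize}

Dai and Ma \cite{DM} added a trusted relay to the MAC-WT and obtained the multiple-access relay wiretap channel (MARC-WT). In their Gaussian examples, NF is the best of their three strategies when the relay is noisier than the legitimate receiver, and their outer bound does not depend on the relay's noise. This raises a question. Should a very noisy relay discard what it hears, and if not, what is its observation worth?

We answer this question for their Gaussian model as $N_r\to\infty$. First, for $N_1<N_2<N_1+P$, listening raises the secrecy sum capacity by a multiple of $N_r^{-1/2}$, and we characterize the coefficient. Second, for $N_2>N_1+P$ the gain has order $N_r^{-1}$. Finally, the largest rate of one transmitter gains order $N_r^{-1/2}$ in both ranges. The last two results need condition (\ref{H}) below, which holds in the range where it is used if the power concerned is at least $1.62N_1$. All converses cover arbitrary codes and nonlinear relays.

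Rates are in nats, and $\C(x)=\frac12\ln(1+x)$. For random vectors, $\ip{U}{V}=\E[U^\top V]$, $\|U\|^2=\ip{U}{U}$ and $U^j=(U_1,\dots,U_j)$. The trace, Frobenius and operator norms of a matrix are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.

Section \ref{s2} states the model and the results, Section \ref{s3} gives examples, and Section \ref{s4} concludes. The proofs are in the appendices.

\section{Gaussian MARC-WT with a very noisy relay}\label{s2}

\subsection{The model and an outer bound}

The relay, the legitimate receiver and the wiretapper observe, respectively,
\[
Y_r=X_1+X_2+Z_r,\qquad Y=X_1+X_2+X_r+Z_1,\qquad Z=X_1+X_2+X_r+Z_2 .
\]
The noises are independent, white and Gaussian, with variances $N_r,N_1,N_2$. The expected average powers of $X_1,X_2,X_r$ are at most $P_1,P_2,P_r>0$. Throughout, $N_2>N_1>0$ and
\[
P=P_1+P_2,\qquad Q=P+P_r,\qquad \Delta=N_2-N_1,\qquad \eps=N_r^{-1/2}.
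\]
Asymptotic statements refer to $N_r\to\infty$ with the other parameters fixed, unless we say otherwise.

\begin{definition}[Codes and capacities]
The transmitters encode independent uniform messages $W_1,W_2$ using independent private randomness. The relay input $X_{r,i}$ is a function of $Y_r^{i-1}$ and private randomness $\Omega$. A rate pair is achievable if the receiver's error probability and $\frac1nI(W_1,W_2;Z^n)$ can both be made to vanish as the block length $n$ grows. The suprema of $R_1+R_2$ and of $R_1$ over achievable pairs are $C_\Sigma$ and $C_1$.
\end{definition}

Define
\[
\phi(q)=\C\Big(\frac q{N_1}\Big)-\C\Big(\frac q{N_2}\Big),\qquad
f(p)=\C\Big(\frac p{N_1}\Big)-\C\Big(\frac p{N_2+Q-p}\Big).
\]
The function $\phi$ is increasing and concave. The function $f$ is strictly concave on $[0,Q]$, and $f(Q)=\phi(Q)$. For $p<Q$, the sign of $f(p)-f(Q)$ is that of $p-\Delta$.

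\begin{theorem}\label{T1}
\textbf{(Outer bound)} If $P_rN_r\ge N_1^2$, then
\[
C_\Sigma\le\phi\Big(P_r+P\big(1+\sqrt{P_r/N_r}\,\big)^2\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{A1}.
\end{IEEEproof}

\subsection{The sum capacity for $N_2<N_1+P$}

\begin{definition}[Admissible pairs]
Let $K\succeq0$ and $H$ be $m\times m$ matrices, with $H$ strictly lower triangular, and put $L=Q\Id-K$. The pair $(K,H)$ is admissible if $\tr K=mP$, $HH^\top\prec L$, and
\begin{align*}
\sigma_1&:=\ln\det(\Id+L/N_2)+\ln\det(N_1\Id+K)-m\ln(N_1+Q)>0,\\
\sigma_2&:=\ln\det(\Id+L/N_2)+\ln\det(\Id-H^\top L^{-1}H)>0 .
\end{align*}
Let $\Lambda$ be the supremum of $\frac1m\tr(KH)$ over all $m$ and all admissible pairs.
\end{definition}

The scalar pair $(P,0)$ is admissible exactly when $N_2<N_1+P$. Our main result is the following.

\begin{theorem}\label{T2}
\textbf{(Square-root law)} If $N_2<N_1+P$, then
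\[
C_\Sigma=\phi(Q)+\frac{\Delta\,\Lambda}{(Q+N_1)(Q+N_2)}\,N_r^{-1/2}+o(N_r^{-1/2}).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{A3}, which uses the coding lemma of Appendix \ref{A2}.
\end{IEEEproof}

\begin{theorem}\label{T3}
\textbf{(Size of the coefficient)} If $N_2<N_1+P$, then
\[
0<\Lambda\le\sqrt{\frac{QP_r(N_1+P)(N_1+P-N_2)}{N_2+P_r}} .
\]
If also $N_2\ge4N_1$, the ratio of $\Lambda$ to this bound tends to $1$ as $P_r\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{A4}.
\end{IEEEproof}

\begin{remark}
These results can be read as follows.
\begin{itemize}
\item The transmitters give their sum the covariance $K$, which makes it partly predictable. The relay's dummy signal has the complementary covariance $L$, so the total signal stays white. The relay then selects its dummy codeword by quantizing $\eps HY_r$. Since $\eps Y_r$ is almost pure noise, it serves as well as private randomness, and it also yields a coherent power gain of about $2\eps\tr(KH)/m$.
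\item The link to the relay has capacity at most $P/(2N_r)$. Without secrecy, the cut-set bound limits the gain from listening to this amount. The secrecy gain is larger by an unbounded factor.
\item The definition of $\Lambda$ resembles the Cover--Pombra formula for Gaussian feedback capacity \cite{CP}. Like that formula, it involves matrices of every size.
\end{itemize}
\end{remark}

\subsection{The sum capacity for $N_2\ge N_1+P$, and individual rates}

The remaining converses use the condition
\begin{equation}\label{H}
p\,\Delta\ge N_1(N_1+p).
\end{equation}
It is needed only when $\Delta\ge p$, and it then holds for every $p\ge1.62N_1$.

\begin{theorem}\label{T4}
\textbf{(Linear law)} Let $N_2\ge N_1+P$, and let (\ref{H}) hold with $p=P$. Then $C_\Sigma\le f(P)+O(N_r^{-1})$. If moreover $N_2>N_1+P$, then $C_\Sigma=f(P)+\Theta(N_r^{-1})$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{A5}.
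\end{IEEEproof}

\begin{theorem}\label{T5}
\textbf{(Individual rate)} Suppose that $N_2\le N_1+P_1$, or that (\ref{H}) holds with $p=P_1$. Then
\[
C_1=\min\{f(P_1),f(Q)\}+\Theta(N_r^{-1/2}).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{A6}.
\end{IEEEproof}

\begin{remark}
We add three comments.
\begin{itemize}
\item The leading terms in Theorems \ref{T2}, \ref{T4} and \ref{T5} are achieved without listening, by (\ref{base}) below. They are therefore the capacities with a deaf relay.
\item A gain of order $N_r^{-1}$ for $N_2>N_1+P$ also follows from \cite{XDDL}. The new part of Theorem \ref{T4} is the converse.
\item For $N_2>N_1+P_1$, Theorem \ref{T5} is a multiple-access effect: the relay combines coherently with transmitter 2 to jam the wiretapper. Without transmitter 2, Lemma \ref{L2} would limit the gain to $O(N_r^{-1})$.
\end{itemize}
\end{remark}

\section{Numerical examples and discussions}\label{s3}

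The examples in \cite{DM} use $P_1=5$, $P_2=6$, $P_r=20$, $N_1=2$ and $N_2=14$. Here $N_2$ lies just above the threshold $N_1+P=13$. The sum capacity tends to $f(11)\approx0.796$ at the rate $N_r^{-1}$, while $C_1$ tends to $f(5)\approx0.567$ at the rate $N_r^{-1/2}$. Ignoring the observation is thus strictly suboptimal for every finite $N_r$, since a relay can always add noise to what it hears.

Now lower $N_2$ to $8$. Let $K$ be tridiagonal with diagonal entries $11$ and off-diagonal entries $5.5$, and let $H$ be $3$ times the unit delay matrix. A positive definite tridiagonal Toeplitz matrix with entries $a$ and $b$ has $\det^{1/m}\to(a+\sqrt{a^2-4b^2})/2$. Using $HH^\top\preceq9\Id$, we get $\sigma_1>m\ln1.01$ and $\sigma_2>m\ln1.006$ for large $m$. With Theorem \ref{T3} this gives $16.5\le\Lambda\le38$, so the coefficient of $N_r^{-1/2}$ lies between $0.076$ and $0.178$.

We do not use the decode-forward and compress-forward regions of \cite[Theorems 5 and 7]{DM} as benchmarks. As stated, they contain positive rates when $N_r=N_1=N_2$. In that case the receiver and the wiretapper are statistically identical, so no positive rate is secret.

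\section{Conclusion}\label{s4}

For $N_1<N_2<N_1+P$, the observation of a very noisy relay is worth a multiple of $N_r^{-1/2}$ in secrecy sum rate, and quantized linear relaying attains the best coefficient. Under (\ref{H}), the order drops to $N_r^{-1}$ above the threshold, while individual rates keep the square-root gain. We have not found a single-letter form of $\Lambda$, the coefficients in Theorems \ref{T4} and \ref{T5}, a matching lower bound at $N_2=N_1+P$, or a way to remove (\ref{H}).

\appendices

\section{Proof of Theorem \ref{T1}}\label{A1}

We drop block superscripts and write $X=X_1+X_2$, $T=X_r$, $S=X+T$ and $G=\eps Z_r$. Thus $G$ is standard Gaussian and $\eps Y_r=\eps X+G$. The vector $G_0$ is standard Gaussian and independent of everything else. We use two standard facts throughout.
\begin{itemize}
\item \emph{I-MMSE} \cite{GSV}. Let $J_u=\sqrt uX+G_0$ and $\mu(u)=\frac1n\|X-\E[X|J_u]\|^2$. Then $\mu$ is nonincreasing and $I(X;J_u)=\frac n2\int_0^u\mu$. Observations at levels $u$ and $u'$ with independent noises are equivalent to one at level $u+u'$.
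\item \emph{Hermite expansion} \cite{Ja}. Let $G,G'$ be jointly Gaussian and standard, with $\E[G'G^\top]=r\Id$, $r\ge0$. Let $a,b$ be square integrable, with Hermite components $a^{(k)},b^{(k)}$ of degree $k$. Then $\ip{a(G')}{b(G)}=\sum_kr^k\ip{a^{(k)}}{b^{(k)}}$. If one of them has mean zero, this is at most $r\|a\|\|b\|$ (Gebelein's inequality).
\end{itemize}

Only the marginal channels matter, so we may take $Z$ to be $Y$ plus independent noise. Fano's inequality, secrecy and degradedness give
\[
n(R_1+R_2)\le I(W_1,W_2;Y|Z)+o(n)\le I(X;Y|Z)+o(n),
\]
and likewise for $R_1$. Hence, with suprema over all codes of all lengths,
\begin{equation}\label{fano}
C_\Sigma\le\sup R,\quad R:=\tfrac1n[I(X;Y)-I(X;Z)],\qquad
C_1\le\sup\tfrac1n[I(X_1;Y)-I(X_1;Z)].
\end{equation}
Subtracting the means of $X_1,X_2$, which the relay can add back, changes none of these quantities. So we may assume $\|X\|^2\le nP$.

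Define $q$ and $\delta\ge0$ by $I(S;Y)=n\C(q/N_1)$ and $n\delta=I(T;Y|X)-I(T;Z|X)$. For $0<s\le1/N_1$, let $S_s=\sqrt sS+G_0$. The entropy power inequality gives $I(S;S_s)\ge n\C(qs)$. Since $nR=I(S;Y)-I(S;Z)-n\delta$, the choice $s=1/N_2$ yields
\begin{equation}\label{Rq}
R\le\phi(q)-\delta .
\end{equation}
Next we treat $S_s$ as an auxiliary receiver, in the spirit of \cite{TU,GN}. We have
$I(S;S_s)=I(T;S_s|X)+I(X;S_s)\le n\C(P_rs)+I(X;J_s,Y_r)$. Therefore
\begin{equation}\label{aux}
\C(qs)\le\C(P_rs)+\frac12\int_0^{s+\eps^2}\mu\le\C(P_rs)+\C(P(s+\eps^2)).
\end{equation}
Taking $s=\eps/\sqrt{P_r}$ gives $q\le P_r+P(1+\eps\sqrt{P_r})^2$. With (\ref{Rq}), this proves Theorem \ref{T1}.

\section{A coding lemma}\label{A2}

A \emph{Gaussian scheme} of length $m$ consists of the following.
\begin{itemize}
\item Independent, centered, nondegenerate Gaussian $m$-vectors $X_1,X_2$ with $\|X_k\|^2\le mP_k$.
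\item Vectors $V_1,\dots,V_m$, where $V_i$ is a linear function of $(V^{i-1},Y_r^{i-1})$ plus an independent, centered, nondegenerate Gaussian vector. The relay input $T_i$ is the first coordinate of $V_i$, and $\|T\|^2<mP_r$.
\item Rates $\varrho_i>I(V_i;Y_r^{i-1}|V^{i-1})$.
\end{itemize}
For $O\in\{Y,Z\}$ and $\cA\subseteq\{1,2\}$, define
\begin{align}
\Psi(O|\cA)&=\min_{0\le j\le m}\Big\{\sum_{i\le j}\varrho_i-I(X_\cA;V^j)+h(O|X_\cA,V^j)\Big\},\label{Psi}\\
mg_\cA&=\Psi(Y|\cA^c)-\Psi(Y|\{1,2\})-\Psi(Z|\emptyset)+\Psi(Z|\cA).\label{g}
\end{align}

\begin{lemma}\label{L1}
Every Gaussian scheme gives $C_\Sigma\ge g_{12}$ and $C_1\ge\min\{g_1,g_{12}\}$.
\end{lemma}

\begin{IEEEproof}
We combine hybrid coding \cite{MLK} with the likelihood encoder \cite{SCP}.

\textbf{Relay code-book and encoding.} Use $m$ phases of $k$ channel uses each. The $l$-th uses of the phases together carry the $l$-th of $k$ independent copies of $(X_1,X_2)$. Bold letters collect the $k$ copies. The code-book $\cB$ is a tree of depth $m$. Each node at depth $i-1$ has $\lceil e^{k\varrho_i}\rceil$ children, whose labels are drawn independently from the product density $p(\mathbf v_i|\mathbf v^{i-1})$. Before phase $i$, the relay moves to a child with probability proportional to $p(\mathbf y_r^{i-1}|\mathbf v^i)$ and sends the first coordinates of its label. It falls silent if its total energy would exceed $kmP_r$.

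\textbf{An ideal law.} Let $\Xi=(X_1,X_2,Y_r)$, and ignore the silencing rule for the moment. Under the law $\mathsf P_j$, the first $j$ moves are uniform, $\boldsymbol\Xi$ is drawn from $p(\boldsymbol\xi|\mathbf v^j)$, and the later moves follow the relay's rule. The true law is $\mathsf P_0$.

By the Markov chain $V_i-(V^{i-1},Y_r^{i-1})-\Xi$, the posterior of move $i$ under $\mathsf P_i$ is exactly the relay's rule. So the variational distance between $\mathsf P_{i-1}$ and $\mathsf P_i$ equals that between their marginals on $\cB$, the first $i-1$ moves and $\boldsymbol\Xi$. The soft covering lemma \cite{Cu} says that this distance vanishes as $k\to\infty$ if $\varrho_i>I(V_i;\Xi|V^{i-1})$, which is our rate condition. Under $\mathsf P_m$ the selected labels are i.i.d.\ over $l$, so silencing has vanishing probability. Hence the true law is within distance $\omega\to0$ of $\mathsf P_m$.

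\textbf{Output entropies.} Let $U$ be $X_\cA$ or $(X_\cA,O)$, and put $r_j=\sum_{i\le j}\varrho_i$. We claim that under $\mathsf P_m$,
\begin{equation}\label{ent}
\tfrac1kh(\mathbf U|\cB)\to\min_j\{r_j+h(U|V^j)\}.
\end{equation}
The upper bound follows by conditioning on the first $j$ moves. For the lower bound we argue as in \cite{HK}. The paths that share exactly $j$ moves with the selected path form a fraction at most $e^{-kr_j}$ of all paths. Given the selected labels and $\mathbf U$, each has expected likelihood $p(\mathbf U|\mathbf V^j)$. Jensen's inequality gives
\[
h(\mathbf U|\cB)\ge-\E\ln\sum_je^{-kr_j}p(\mathbf U|\mathbf V^j),
\]
and the law of large numbers in $L^1$ proves (\ref{ent}). For $U=X_\cA$ the minimum is at $j=0$, because $r_j\ge I(V^j;\Xi)$. Subtracting, we get $\frac1kh(\mathbf O|\mathbf X_\cA,\cB)\to\Psi(O|\cA)$.

The same limit holds under the true law. Up to the noise entropy, the quantity is $I(\mathbf S;\mathbf O|\mathbf X_\cA,\cB)$. Write each of the two laws of $(\cB,\mathbf X_\cA,\mathbf S)$ as a common part of weight $1-\omega$ plus a remainder. Revealing which part was used changes the information by at most $\ln2$. Since $\|\mathbf S\|^2=O(k)$, each remainder contributes at most $\omega km\,\C(O(1)/\omega)=o(k)$.

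\textbf{Outer code.} A fixed relay code-book defines a memoryless MAC-WT on blocks. For independent inputs to such a channel, all nonnegative pairs with
$\sum_{a\in\cA}R_a\le I(X_\cA;Y|X_{\cA^c})-I(X_\cA;Z)$ for every $\cA$ are achievable \cite{YA,FBS}. The proof, by multiple-access coding and soft covering, applies to real vector alphabets and power constraints in the usual way. By concatenating finitely many fixed code-books, we bring the three bounds, per channel use, arbitrarily close to $g_1,g_2,g_{12}$. These are nonnegative by degradedness, and $g_1+g_2\ge g_{12}$ by independence of the inputs. The lemma follows.
\end{IEEEproof}

We record two special cases of (\ref{g}). If its four minima are attained at $j=0,m,0,m$ for $\cA=\{1,2\}$, then
\begin{equation}\label{caseA}
mg_{12}=I(S;Y)-I(S;Z).
\end{equation}
If they are attained at $j=m,m,0,0$, then
\begin{equation}\label{caseB}
mg_\cA=I(X_\cA;Y,V^m|X_{\cA^c})-I(X_\cA;Z).
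\end{equation}
Our schemes use $Y_r$ only through $\eps X+G$. The braces in (\ref{Psi}) therefore extend continuously to $\eps=0$, and a unique minimizer stays optimal under small perturbations.

\textbf{The white point.} Let $m=2$ and $\eps=0$. Let $X_1,X_2,T$ be independent and white at full power, with any other coordinates of $V^m$ independent of them. Put $\nu=(P+N_1+N_2)/2$ and $\varrho_1=\varrho_2=\C(P_r/\nu)$. Each brace in (\ref{Psi}) is then affine in $j$, with slope $\C(P_r/\nu)-\C(P_r/w)$, where $w$ is the variance per symbol of $O$ given $(X_\cA,T)$.

With $p=\sum_{a\in\cA}P_a$, the four terms of (\ref{g}) have $w=N_1+p$, $N_1$, $N_2+P$ and $N_2+P-p$. The first and last are symmetric about $\nu$, and $N_1<\nu<N_2+P$. So the unique minimizers are $m,m,0,0$ if $N_1+p<\nu$, and $0,m,0,m$ if $N_1+p>\nu$. Substitution gives, in all cases,
\begin{equation}\label{base}
g_\cA=\min\{f(p),f(p+P_r)\}.
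\end{equation}

\section{Proof of Theorem \ref{T2}}\label{A3}

\subsection{Achievability}

Let $(K,H)$ be admissible. The constraints are strict, so after moving $K$ slightly toward $P\Id$ we may assume $K\succ0$. Take $\Cov(X_k)=(P_k/P)K$, $V_i=T_i$, and
\begin{equation}\label{scheme}
T=(1-c_0\eps^2)(\eps HY_r+T'),\qquad T'\sim\mathcal N(0,L-HH^\top),
\end{equation}
where $T'$ is independent of the other variables and $c_0$ is large enough for the power constraint. Then $\Cov(S)=Q\Id+\eps(HK+KH^\top)+O(\eps^2)$, and so
\begin{equation}\label{gain}
I(S;Y)-I(S;Z)=m\phi(Q)+2\phi'(Q)\,\eps\tr(KH)+O(\eps^2),\qquad
2\phi'(Q)=\frac{\Delta}{(Q+N_1)(Q+N_2)} .
\end{equation}

It remains to arrange (\ref{caseA}). At $\eps=0$,
\[
\sigma_1/2=I(T;Z|X)-I(T;Y),\qquad\sigma_2/2=I(T;Z|X)-I(T;G),
\]
and $I(T;G)=\sum_iI(T_i;G^{i-1}|T^{i-1})$. So there are valid rates with $I(T;Y)<\sum_i\varrho_i<I(T;Z|X)$. The same holds for the scalar pair $(P,0)$.

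Form the direct sum of $k_0$ copies of $(P,0)$, then $k$ copies of $(K,H)$, then $k_0$ more copies of $(P,0)$, each with its own rates. Call its length $m'$. For some $k_0$ independent of $k$,
\[
\sum_{i\le j}\varrho_i>I(T^j;Y)\quad(0<j\le m'),\qquad
\sum_{i>j}\varrho_i<I(T;Z|X,T^j)\quad(0\le j<m').
\]
Indeed, the blocks are independent, each complete block contributes a positive margin, and the $k_0$ scalar blocks cover the bounded deficit of one incomplete block. By degradedness, both inequalities remain true with $Y$ and $Z$ interchanged. Hence the unique minimizers are $0,m',0,m'$, and (\ref{caseA}) holds for small $\eps$. Apply Lemma \ref{L1} and (\ref{gain}) to the direct sum. Letting $\eps\to0$ and then $k\to\infty$ gives the lower bound.

\subsection{Converse}

For each small $\eps$, choose a code, of any length $n$, with $R\ge C_\Sigma-\eps^2$ in (\ref{fano}). The lower bound and $\Lambda>0$ (Appendix \ref{A4}) give $R\ge\phi(Q)$. Appendix \ref{A1} then gives
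\[
Q\le q\le Q+O(\eps),\qquad\delta=O(\eps).
\]
Fix $\eta\in(0,1/8)$. Constants in $O(\cdot)$ depend neither on the code nor on $\eta$. The symbol $o(n)$ now means $n$ times a quantity that vanishes with $\eps$ for fixed $\eta$.

\textbf{Step 1: A weak side observation.} Put $s=\eps$ in (\ref{aux}). Since $q\ge Q$, we get $\int_0^\eps(P-\mu)=O(\eps^2)$. By monotonicity,
\begin{equation}\label{drop}
P-\mu(\eps/2)=O(\eps).
\end{equation}
We condition on a weak Gaussian observation of $X$, as in stochastic localization \cite{EM}. Let $K_t=\Cov(X|J_t)$. Linear estimation from a further observation shows that
\[
n(\mu(t)-\mu(t+u))\ge\E\tr[uK_t^2(\Id+uK_t)^{-1}].
\]
Thus $\E|K_t|_2^2\le-n\mu'(t)$ for almost every $t$. By (\ref{drop}), there is a $t\in[\eta\eps,2\eta\eps]$ for which $J=J_t$, $K=K_t$ and $a(J)=\E[X|J]$ satisfy
\begin{equation}\label{pin}
\E|K|_2^2=O(n/\eta),\qquad\|a(J)\|^2=O(n\eps),\qquad I(X;J)\le nP\eta\eps .
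\end{equation}

\textbf{Step 2: Linearizing the relay.} Put $H=\E[TG^\top|J]$. This matrix is strictly lower triangular because the relay is strictly causal. Bessel's inequality gives $\E|H|_2^2\le nP_r$. We claim that
\begin{equation}\label{lin}
c:=\ip{X-a(J)}{T}=\eps\,\E\tr(KH)+O(n\eps^{3/2}/\eta).
\end{equation}
Let $r=\eps/\sqrt t<1$, $G'=rG+\sqrt{1-r^2}\,G_0$ and $J'=\sqrt tX+G'$. Then $\eps Y_r=rJ'+(G-rG')$, and the last term is independent of $(X,G')$. So $X-J'-T$ is a Markov chain, and $c=\ip{a(J')}{T}-\ip{a(J)}{T}$.

Given $(X,\Omega)$, expand $a(\sqrt tX+\cdot)$ and the map $G\mapsto T$ in Hermite polynomials. In $\ip{a(J')}{T}$, the term of degree zero is $\ip{a(J)}{T}$. The Jacobian of $a$ is $\sqrt tK$, so Gaussian integration by parts shows that the term of degree one is
\[
r\sqrt t\;\E\tr\big(\E[K|X]\,\E[TG^\top|X]\big)=\eps\,\E\tr(KH).
\]
Here we used that $J$ and $(T,G)$ are independent given $X$. The higher terms total at most $r^2\|a(J)\|\|T\|$ in absolute value. Since $r^2\le\eps/\eta$, (\ref{lin}) follows.

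Let $\Sigma=\Cov(S|J)$. Then
\begin{equation}\label{Sig}
\E\tr\Sigma\le nQ+2c,\qquad
n\C(q/N_1)\le I(X;J)+\tfrac12\E\ln\det(\Id+\Sigma/N_1).
\end{equation}
Jensen's inequality gives $q\le Q+2c/n+O(\eta\eps)$. By (\ref{Rq}) and (\ref{lin}),
\[
R\le\phi(Q)+2\phi'(Q)\,\eps\,\E\tr(KH)/n+O(\eta\eps)+o(\eps).
\]
As $\eta$ is arbitrary, it suffices to prove that $\E\tr(KH)\le n\Lambda+o(n)$.

\textbf{Step 3: The constraints hold approximately.} By (\ref{pin}) and (\ref{lin}), $c=o(n)$. So (\ref{Sig}) and $q\ge Q$ imply $\E\sum_i(u_i-1-\ln u_i)=o(n)$, where the $u_i$ are the eigenvalues of $(N_1\Id+\Sigma)/(N_1+Q)$. For every $\beta>0$ there is a $C_\beta$ with $|u-1|\le\beta+C_\beta(u-1-\ln u)$. Hence $\E|\Sigma-Q\Id|_1=o(n)$.

Since $X-(J,Y_r)-T$ is a Markov chain and $t+\eps^2\le\eps/2$, (\ref{drop}) gives
$\E|\Cov(X,T|J)|_1\le\|\E[X|J,Y_r]\|\,\|T\|=o(n)$. With $M=\Cov(T|J)$, we conclude that
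\begin{equation}\label{white}
K+M\preceq Q\Id+F_0\quad\text{for some }F_0\succeq0\text{ with }\E\tr F_0=o(n).
\end{equation}
Also $\E\tr K=nP-o(n)$, by (\ref{drop}).

Put $\Gamma=\frac12\E\ln\det(\Id+M/N_2)$. Then $I(T;Z|X)\le I(T;T+Z_2|J)\le\Gamma$, so $I(T;Y|X)\le\Gamma+n\delta$. Moreover,
\[
I(X;Y)\le I(X;J)+I(X;Y_r)+I(X;X+Z_1|J).
\]
Adding these bounds, and using $q\ge Q$, gives
\begin{equation}\label{c1}
n\C(Q/N_1)\le\Gamma+\tfrac12\E\ln\det(\Id+K/N_1)+o(n).
\end{equation}

Let $\hat G=\E[G|X,Y]$, $\hat T=\E[T|X,Y]$ and $\Pi=\Cov(\hat G|J)$. Given $J$, the error $G-\hat G$ has covariance $\Id-\Pi$. Therefore
\begin{equation}\label{c2}
-\tfrac12\E\ln\det(\Id-\Pi)\le I(G;Y|X)\le I(T;Y|X)\le\Gamma+o(n).
\end{equation}
In particular, $\Pi\prec\Id$ almost surely. The I-MMSE relation for $T$ given $X$ shows that $(1/N_1-1/N_2)\|T-\hat T\|^2\le2n\delta$. Now $H=\Cov(T,\hat G|J)+H'$, where $H'=\E[(T-\hat T)G^\top|J]$. Thus
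\begin{equation}\label{fact}
H=M^{1/2}\Theta\,\Pi^{1/2}+H',\qquad|\Theta|_\infty\le1,\qquad\E|H'|_2^2=o(n).
\end{equation}

\textbf{Step 4: Making the constraints exact.} Choose $\omega\to0$, $\omega>0$, with $\E\tr F_0\le n\omega$ and $\E|H'|_2^2\le n\omega$. Put $\theta=\omega^{1/3}$. Let $\tilde K$ be $K$ with its eigenvalues truncated at $Q-\theta$, and let $\tilde L=Q\Id-\tilde K\succeq\theta\Id$. By (\ref{white}),
\begin{equation}\label{trunc}
\E|K-\tilde K|_1=o(n),\qquad M\preceq\tilde L+F_0 .
\end{equation}
Truncating the singular values of $\tilde L^{-1/2}M^{1/2}$ at $1$ changes this matrix by at most $\tr F_0/\theta$ in squared Frobenius norm. So (\ref{fact}) gives $\tilde L^{-1/2}H=D_0+D_1$, with $D_0^\top D_0\preceq\Pi$ and $\E|D_1|_2^2\le4n\omega/\theta$. It follows that
\[
H^\top\tilde L^{-1}H\preceq\Pi+F,\qquad F=\theta\Id+(1+1/\theta)D_1^\top D_1,\qquad\E\tr F=o(n).
\]
Let $W$ be the lower triangular Cholesky factor with $WW^\top=(\Id+F)^{-1}$, and put $\tilde H=HW$. This matrix is still strictly lower triangular, and
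\begin{equation}\label{chol}
\Id-\tilde H^\top\tilde L^{-1}\tilde H\succeq W^\top(\Id-\Pi)W\succ0 .
\end{equation}
Hence $\tilde H\tilde H^\top\prec\tilde L$ and $|\tilde H|_\infty\le\sqrt Q$. Since $|W|_\infty\le1$,
\[
|\Id-W|_2^2\le2\sum_i(1-W_{ii})\le-2\ln\det W\le\tr F .
\]
Also $|H-\tilde H|_2\le\sqrt Q\,(|\Id-W|_2+2|D_1|_2)$, so $\E|H-\tilde H|_2^2=o(n)$. By (\ref{pin}) and (\ref{trunc}),
\[
\E\tr(KH)-\E\tr(\tilde K\tilde H)=\E\tr[K(H-\tilde H)]+\E\tr[(K-\tilde K)\tilde H]=o(n).
\]
By (\ref{c1}), (\ref{c2}), (\ref{trunc}) and (\ref{chol}), the pair $(\tilde K,\tilde H)$ satisfies $\E\sigma_1\ge-o(n)$, $\E\sigma_2\ge-o(n)$ and $\E\tr\tilde K=nP-o(n)$.

All these functionals add under direct sums. Fix $\beta\in(0,1)$. Take the direct sum of many independent samples of $(\tilde K,\tilde H)$, and append a block $(p\Id,0)$ that fills a fraction $\beta$ of the dimensions, up to rounding. Choose $p=P+o(1)$ to make the trace exact. The appended block has positive margins in $\sigma_1$ and $\sigma_2$. So for small $\eps$, the law of large numbers yields admissible pairs which show that $(1-\beta)\E\tr(\tilde K\tilde H)\le n\Lambda$. As $\beta$ is arbitrary, the proof is complete.

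\section{Proof of Theorem \ref{T3}}\label{A4}

Let $e_{21}$ be the $2\times2$ unit delay matrix. By continuity, the pair
\begin{equation}\label{pair}
K=P\Id+\tau(e_{21}+e_{21}^\top),\qquad H=\tau e_{21}
\end{equation}
is admissible for small $\tau>0$. It has $\tr(KH)=\tau^2$, so $\Lambda>0$.

Now let $(K,H)$ be any admissible pair. Put $B=N_1\Id+K$, $b=N_1+P$ and $d=N_2(N_1+Q)/(N_2+P_r)$. From $\sigma_1>0$ and $\tr L=mP_r$ we get $\det B\ge d^m$. The matrix $A=H/\sqrt Q$ is a strictly lower triangular contraction, so $\det(\Id-aA)=1$. For $a>0$, the arithmetic--geometric mean inequality gives
\[
md\le\tr[(\Id-aA)B(\Id-aA)^\top]\le(1+a^2)mb-2a\tr(KA).
\]
With $a^2=(b-d)/b$, this reads $\tr(KH)\le m\sqrt{Qb(b-d)}$. Since $b-d=P_r(b-N_2)/(N_2+P_r)$, the upper bound follows.

Finally, let $N_2\ge4N_1$. Fix $m$, $0<\beta<1$, and $a>0$ with $b(1-a^2)>N_2$. Take $B=(b\,a^{|i-j|})_{i,j}$. Its eigenvalues are at least $b(1-a)/(1+a)\ge N_2/4\ge N_1$, so $K=B-N_1\Id\succeq0$. Let $H$ be $\beta\sqrt{P_r}$ times the unit delay. As $P_r\to\infty$, we have $L/P_r\to\Id$, $\sigma_2\to\infty$ and
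$\sigma_1\to\ln[b^m(1-a^2)^{m-1}/N_2^m]>0$. So the pair is eventually admissible, and $\tr(KH)=(m-1)\beta ab\sqrt{P_r}$. Optimizing over $m,\beta,a$ gives $\liminf\Lambda/\sqrt{P_r}\ge\sqrt{b(b-N_2)}$, which matches the upper bound.

\section{Proof of Theorem \ref{T4}}\label{A5}

\textbf{Achievability.} Let $N_2>N_1+P$. Start from the white point, scale $T$ by $1-\eps^3$, and take $V_1=T_1$ and $V_2=(T_2,\tau\eps Y_{r,1}+G_0)$, with $G_0$ scalar. For a small fixed $\tau>0$ and small $\eps$, the rates are valid and (\ref{caseB}) holds. Hence
\[
2g_{12}=2f(P)+\C\Big(\frac P{N_1}+\frac{P\tau^2\eps^2}{1+\tau^2}\Big)-\C\Big(\frac P{N_1}\Big)-O(\eps^3),
\]
which is a gain of order $\eps^2$.

\textbf{Converse.} Since $I(X;Y)\le I(X;X+Z_1,Y_r)$, it suffices to apply the next lemma to (\ref{fano}) with $(p,p')=(P,P_r)$.

\begin{lemma}\label{L2}
Let $p,p'>0$, and let (\ref{H}) hold. Let $X$ be a random $n$-vector with $\|X\|^2\le np$, and let $Y_r=X+Z_r$. Let each $T_i$ be a function of $(Y_r^{i-1},\Omega)$, with $\|T\|^2\le np'$, where $X$, $\Omega$ and the noises are independent. Then
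\[
\tfrac1n\big[I(X;X+Z_1,Y_r)-I(X;X+T+Z_2)\big]\le\C\Big(\frac p{N_1}\Big)-\C\Big(\frac p{p'+N_2}\Big)+c\,\eps^2,
\]
where $c$ is a continuous function of $(p,p',N_1,N_2)$ alone.
\end{lemma}

\begin{IEEEproof}
We use the Ornstein--Uhlenbeck method for entropy inequalities \cite{CS}, with overlapping summands as in \cite{MB}. The main work is to control the dependence between $X$ and $T$.

\textbf{Step 1: The flow.} Put $v_1=p+N_1$, $v_2=p'+N_2$ and $v_3=v_1+v_2-N_1$. For $t\ge0$, let
\[
A=e^{-t}X+\xi,\qquad B=e^{-t}T+\zeta,\qquad D=A+B-Z_1 .
\]
Here $\xi=Z_1+\xi'$ and $\zeta=Z_1+\zeta'$, where $\xi',\zeta'$ are fresh independent white Gaussian vectors. They are chosen so that $\xi$ and $\zeta$ have variances $\nu_1=v_1-e^{-2t}p\ge N_1$ and $\nu_2=v_2-e^{-2t}p'\ge N_2$. Let
\[
F(t)=h(A|Y_r)+h(B|X)-h(D)-h(Z_1).
\]
The bracket in the lemma equals $F(0)+I(X;Y_r)\le F(0)+np\eps^2/2$. Also $F(\infty)=\frac n2\ln\frac{v_1v_2}{N_1v_3}$, which is $n$ times the claimed leading term. So we must show that $\int_0^\infty F'\ge-O(n\eps^2)$.

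The scores of $A$ given $Y_r$, of $B$ given $X$, and of $D$ are
\[
\rho_1=-\E[Z_1|A,Y_r]/N_1,\qquad\rho_2=-\E[Z_1|B,X]/N_1,\qquad\rho_3=-\E[Z_1|D]/N_1 .
\]
De Bruijn's identity gives $F'=v_1\|\rho_1\|^2+v_2\|\rho_2\|^2-v_3\|\rho_3\|^2-n$.

We may add $(\Omega,\zeta')$ to the conditioning in $\rho_1$, and $\xi'$ to that in $\rho_2$, without changing them. Each enlarged conditioning determines $D$, so $\E[\rho_1|D]=\E[\rho_2|D]=\rho_3$. In the same way, $\ip{\rho_1}{T}=0$ and $\E[\rho_2|X]=0$. Define
\[
s_1=v_1\rho_1+A,\qquad s_2=v_2\rho_2+B,\qquad s_3=v_3\rho_3+D .
\]
Then $s_3=\E[s_1+s_2|D]$. Integration by parts gives $\|s_1\|^2=v_1^2\|\rho_1\|^2-2nv_1+\|A\|^2$, and similarly for $s_2$ and $s_3$. Moreover, $\|A\|^2\le nv_1$, $\|B\|^2\le nv_2$, and
\[
\|D\|^2=\|A\|^2+\|B\|^2-nN_1+2e^{-2t}\ip{X}{T}.
\]
Substituting these relations and $\|s_3\|\le\|s_1+s_2\|$, and using $v_3\ge v_1,v_2$, we obtain
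\begin{equation}\label{Fp}
v_3F'\ge\frac{p'+\Delta}{v_1}\|s_1\|^2+\frac p{v_2}\|s_2\|^2-2\big(\ip{s_1}{s_2}-e^{-2t}\ip{X}{T}\big).
\end{equation}

\textbf{Step 2: The shared noise.} Let a bar denote conditional expectation given $(X,Z_r,\Omega)$. Under this conditioning, $s_1$ is a function of $\xi$ and $s_2$ is a function of $\zeta$. These noises have correlation $N_1/\sqrt{\nu_1\nu_2}\le\sqrt{N_1/N_2}$. By Gebelein's inequality,
\[
\ip{s_1}{s_2}\le\ip{\bar s_1}{\bar s_2}+\sqrt{N_1/N_2}\,\|s_1\|\|s_2\|.
\]
The orthogonality relations of Step 1 give $\ip{\bar s_1}{\bar s_2}=e^{-2t}\ip{X}{T}+v_1v_2\ip{\rho_1}{\bar\rho_2}$. By (\ref{H}),
\[
\frac{p(p'+\Delta)}{v_1v_2}>\frac{p\Delta}{v_1N_2}\ge\frac{N_1}{N_2}.
\]
The resulting quadratic form in (\ref{Fp}) is therefore positive definite. For some $c_1>0$ independent of $t$,
\begin{equation}\label{Fp2}
v_3F'\ge c_1(\|s_1\|^2+\|s_2\|^2)-2v_1v_2\ip{\rho_1}{\bar\rho_2}.
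\end{equation}

\textbf{Step 3: The dependence term.} Let $\hat X=\E[X|A,Y_r]$. Then $\rho_1=(e^{-t}\hat X-A)/\nu_1$. Since $\bar\rho_2$ is orthogonal to both $X$ and $\xi$,
\[
\ip{\rho_1}{\bar\rho_2}=\frac{e^{-t}}{\nu_1}\ip{\hat X}{\bar\rho_2}.
\]
The estimate $\hat X$ is a function of the sufficient statistic
\[
A^*=\frac{e^{-t}}{\nu_1}A+\eps^2Y_r=\gamma X+\xi^*,\qquad\gamma=\frac{e^{-2t}}{\nu_1}+\eps^2 .
\]
The correlation between $\xi^*$ and $Z_r$ is $\eps/\sqrt\gamma\le\eps e^t\sqrt{\nu_1}$.

The best estimate of $X$ of the form $\alpha A+\beta Y_r$, with scalars $\alpha,\beta$, is $\ell A^*$ for some $0\le\ell\le p$. Write $\hat X=\ell A^*+d$. Since $s_1=(v_1e^{-t}/\nu_1)(\hat X-\alpha A)$ for a scalar $\alpha$, we have $\|d\|\le(e^t\nu_1/v_1)\|s_1\|$. Next,
$\nu_2\rho_2=e^{-t}(\E[T|B,X]-T)-\zeta$, so $\|\bar\rho_2\|\le e^{-t}\sqrt{np'}/\nu_2$.

Given $X$, the vector $d$ is a function of $\xi^*$, and $\E[\rho_2|X,Z_r]$ is a function of $Z_r$ with mean zero. Gebelein's inequality now gives
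\[
\frac{e^{-t}}{\nu_1}\ip{d}{\bar\rho_2}\le\frac{\eps\sqrt{\nu_1np'}}{v_1\nu_2}\|s_1\|.
\]
For the linear part, strict causality gives $\ip{Z_r}{B}=e^{-t}\ip{Z_r}{T}=0$. Hence
\[
\ip{\ell A^*}{\bar\rho_2}=\ell\eps^2\ip{Z_r}{\rho_2}=\frac{\ell\eps^2}{v_2}\ip{Z_r}{s_2}\le\frac{p\,\eps\sqrt n}{v_2}\|s_2\|.
\]
Together, for some $c_2$ independent of $t$,
\begin{equation}\label{dep}
\ip{\rho_1}{\bar\rho_2}\le c_2\,\eps\sqrt n\,\big(\|s_1\|+e^{-t}\|s_2\|\big).
\end{equation}

\textbf{Step 4: Integration.} For $u\le t$, realize $A(t)$ as $e^{u-t}A(u)$ plus independent Gaussian noise. The score identities give $s_1(t)=e^{u-t}\E[s_1(u)|A(t),Y_r]$, so $\|s_1(t)\|\le e^{u-t}\|s_1(u)\|$.

Put $y^2=\int_0^\infty(\|s_1\|^2+\|s_2\|^2)\,dt$, which is finite because $s_2$ decays in the same way. Then $\int_0^1\|s_1\|\le y$, $\int_1^\infty\|s_1\|\le\|s_1(1)\|\le y$, and $\int_0^\infty e^{-t}\|s_2\|\le y$. By (\ref{Fp2}) and (\ref{dep}),
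\[
v_3\int_0^\infty F'\,dt\ge c_1y^2-6v_1v_2c_2\,\eps\sqrt n\,y\ge-\frac{9(v_1v_2c_2)^2}{c_1}\,n\eps^2 .
\]
This proves the lemma.
\end{IEEEproof}

\section{Proof of Theorem \ref{T5}}\label{A6}

\textbf{Achievability.} Use the relay (\ref{scheme}) with the pair (\ref{pair}) and the rates of the white point. Put all the coloring on transmitter 2, so that $\Cov(X_1)=P_1\Id$ and $\Cov(X_2)=K_2:=K-P_1\Id$. Fix a small $\tau>0$ and let $\eps\to0$.

If $\Delta\le P_1$, then $N_1+P>\nu$. So (\ref{caseA}) and (\ref{gain}) show that $g_{12}$ exceeds $f(Q)$ by a positive multiple of $\eps$.

If $\Delta\ge P_1$, then $N_1+P_1<\nu$, and (\ref{caseB}) holds for $\cA=\{1\}$. Its first term is at least $2\C(P_1/N_1)$. Also
\[
\Cov(Z|X_1)=(N_2+Q-P_1)\Id+\eps(HK_2+K_2H^\top)+O(\eps^2),
\]
and $\tr(K_2H)=\tr(KH)=\tau^2$. Therefore
\[
2g_1\ge2f(P_1)+\eps\tau^2\Big(\frac1{N_2+Q-P_1}-\frac1{N_2+Q}\Big)-O(\eps^2).
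\]

When $\Delta=P_1$, both estimates apply. When $\Delta\ne P_1$, the other one of $g_1,g_{12}$ strictly exceeds $\min\{f(P_1),f(Q)\}$ at the white point, by (\ref{base}) and strict concavity. It keeps a positive margin for small $\tau$ and $\eps$. Lemma \ref{L1} now gives the lower bound.

\textbf{Converse.} If $\Delta\le P_1$, use $C_1\le C_\Sigma$ and Theorem \ref{T1}. Otherwise we treat transmitter 2 and the relay as one helper, after removing the easily estimated part of $X_2$.

Let $\mu$ now be the MMSE function of $X_2$, and put $u_k=P_2+\eps-\mu(k\eps^2)\in[\eps,P_2+\eps]$. Whenever $4P_r(u_{k+1}-u_k)>u_k^2$, we have
\[
\frac1{u_k}-\frac1{u_{k+1}}>\frac1{4P_r+P_2+\eps}.
\]
Since $1/u_0\le1/\eps$, some $k=O(1/\eps)$ satisfies $4P_r(u_{k+1}-u_k)\le u_k^2$. For this $k$, let
\[
J=\eps\sqrt k\,X_2+G_0,\qquad\tilde T=X_2-\E[X_2|J]+X_r .
\]
Then $I(X_2;J)=O(n\eps)$. The Markov chain $X_2-(J,X_2+Z_r)-X_r$ and the Cauchy--Schwarz inequality give
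\[
2\ip{X_2-\E[X_2|J]}{X_r}\le2n\sqrt{P_r(u_{k+1}-u_k)}\le nu_k .
\]
Hence $\|\tilde T\|^2\le n(P_2+P_r+\eps)$.

The vector $\tilde T$ is a strictly causal function of $X_1+Z_r$, with private randomness $(\Omega,X_2,J)$. Furthermore,
\begin{align*}
I(X_1;Y)&\le I(X_1;X_1+Z_1,X_1+Z_r),\\
I(X_1;X_1+\tilde T+Z_2)&\le I(X_1;Z,J)\le I(X_1;Z)+I(X_2;J).
\end{align*}
Lemma \ref{L2} with $p=P_1$ and $p'=P_2+P_r+\eps$, together with (\ref{fano}), gives $C_1\le f(P_1)+O(\eps)$. This completes the proof of Theorem \ref{T5}.

\end{document}
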